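# The bias of conditional least-squares estimators in autoregressive models with ARCH errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The bias of the two-step least-squares estimators of the variance parameters of an AR(1) model with ARCH(1) errors is studied. Its leading term is found for every parameter value giving a finite variance. According to the tail index of the series, the rate is $1$, $1/\log n$, $n^{1-\alpha}$, $(\log n)/n$ or $1/n$. It is proved that in large samples the ARCH coefficient is underestimated on average, and the intercept overestimated, whenever the series has a fourth moment or is a pure ARCH process. For strongly autocorrelated series, both signs are shown to reverse when the tail index of the observations falls below $7/2$.

## Contents

1. Introduction
2. General assumptions
3. The bias for $\alpha<2$
4. The bias for $\alpha\ge2$
5. Sign of the bias
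6. Some examples
7. Comparison with a simulation study

## 1. Introduction

The bias of least squares in linear autoregressions has been known to be of order $1/n$ since Kendall (1954) and Marriott and Pope (1954). Expansions of the same order are given by Bao and Ullah (2007) for general time series estimators, and by Linton (1997) for likelihood estimators in GARCH models. When applied to a regression of squared observations, such expansions need moments that ARCH processes often lack. Without these moments, the available theory concerns limit laws. Those of the sample autocorrelations of the squares are derived by Davis and Mikosch (1998) for ARCH(1) models, by Mikosch and Stărică (2000) for GARCH(1,1) models, and by Borkovec (2001) for AR(1) models with ARCH(1) errors. More recently, Matsui, Mikosch and Wintenberger (2026) study the moments of the limit laws of self-normalized heavy-tailed sums.

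We consider the model

$$X_i=\rho X_{i-1}+\sqrt{\theta_0+\theta_1X_{i-1}^2}\,\varepsilon_i,\quad i\in\mathbb Z,\tag{1.1}$$

and the two-step estimators of Ngatchou-Wandji (2008) with constant weights. Given $X_0,\dots,X_n$, one first estimates $\rho$ by least squares, unless it is known. One then regresses the squared residuals on $(1,X_{i-1}^2)$, without constraint, to obtain $(\tilde\theta_{0,n},\tilde\theta_{1,n})$. In the simulations of that paper, $\theta_1$ is systematically underestimated, $\theta_0$ is overestimated, and the bias appears to vanish slowly. This suggests two questions. Must the bias have these signs? How slowly does it vanish?

Let $\alpha$ be the tail index of $X_0^4$, and put

$$r_n=\begin{cases}1,&\alpha<1,\\ 1/\log n,&\alpha=1,\\ n^{1-\alpha},&1<\alpha<2,\\ (\log n)/n,&\alpha=2,\\ 1/n,&\alpha>2.\end{cases}$$

We prove that, with explicit constants $B_0$ and $B_1$,

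$$E\tilde\theta_{1,n}-\theta_1=-(B_1+o(1))\,r_n,\qquad E\tilde\theta_{0,n}-\theta_0=(B_0+o(1))\,r_n.\tag{1.2}$$

Both constants are positive if $\alpha\ge1$ or $\rho=0$. Both are negative if $\alpha<7/8$ is fixed and $|\rho|$ is close enough to $1$.

To our knowledge, the three intermediate rates and the results on the sign are new. They cannot be read from the limit laws. For $1<\alpha<2$, for instance, the bias is of smaller order than the scale $n^{1/\alpha-1}$ of the stable limits, and it is produced by events of vanishing probability. The two outer rates are those that the works above would lead one to expect. For them, our contribution is the sign, and the validity of the $1/n$ expansion as soon as $EX_0^8<\infty$.

Section 2 contains the assumptions and two lemmas. The expansion (1.2) is proved in Sections 3 and 4, and its sign is studied in Section 5. Sections 6 and 7 give examples and a comparison with the published simulations.

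## 2. General assumptions

The following assumptions are made throughout.

$(\mathcal A_1)$ The $\varepsilon_i$'s are iid, with unit variance and moments of all orders. Their density $f$ is even, positive, continuous and bounded.

$(\mathcal A_2)$ $\theta_0>0$, $\theta_1>0$ and $\phi:=\rho^2+\theta_1<1$.

We take for $(X_i)$ the stationary Markov chain solving (1.1), with natural filtration $(\mathcal F_i)$. The constants $C<\infty$ and $\lambda\in(0,1)$ may change from line to line. A sequence is called *negligible* if it is $O(n^{-p})$ for every $p$. Put $k_j=E(\varepsilon_0^2-1)^j$, $\mu=EX_0^2=\theta_0/(1-\phi)$, and

$$Y_i=X_i^2,\quad y_i=Y_i-\mu,\quad h_i=\theta_0+\theta_1Y_i,\quad u_i=h_i(\varepsilon_{i+1}^2-1),\quad w_i=X_i\sqrt{h_i}\,\varepsilon_{i+1}.$$

We write $v=Ey_0^2$ when this is finite. The $u_i$'s and $w_i$'s are martingale differences, and

$$y_{i+1}=\phi y_i+u_i+2\rho w_i.\tag{2.1}$$

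Let $e_i=\operatorname{sign}(X_{i-1})\varepsilon_i$ and $\xi_i=\rho+\sqrt{\theta_1}e_i$. By symmetry, $e_i$ has density $f$ and is independent of $\mathcal F_{i-1}$. Moreover,

$$\big||X_i|-|\xi_iX_{i-1}|\big|\le\sqrt{\theta_0}\,|e_i|.\tag{2.2}$$

The function $s\mapsto E|\xi_0|^{4s}$ is strictly convex, equals $1$ at $0$ and $\phi$ at $1/2$, and tends to infinity. We define $\alpha>1/2$ as the unique positive root of

$$E|\xi_0|^{4\alpha}=1.$$

The next lemma collects standard facts (compare Borkovec and Klüppelberg (2001)).

**Lemma 2.1.**

(i) *The chain has a unique stationary law, and the law of $X_j$ given $X_0$ is within $C(1+Y_0)\lambda^j$ of it in total variation. In particular, $(X_i)$ is absolutely regular with a geometric rate.*

(ii) *For $0<s<2\alpha$, $E[Y_j^s\mid X_0]\le C(1+\lambda^jY_0^s)$.*

(iii) *$P(Y_0^2>x)\sim cx^{-\alpha}$ as $x\to\infty$, where*

$$c=\frac{E\big[|X_1|^{4\alpha}-|\xi_1X_0|^{4\alpha}\big]}{4\alpha E\big[|\xi_1|^{4\alpha}\log|\xi_1|\big]}\in(0,\infty).$$

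(iv) *For $j\ge1$, $x\ge1$ and $0<t\le1$,*

$$P(Y_0>tx,\ Y_j>tx)\le Ct^{-1-2\alpha}x^{-2\alpha}(x^{-1}+\phi^j).$$

*Proof.* The transition density is positive and continuous, so the chain is irreducible and aperiodic, and compact sets are small. As $E[Y_1\mid X_0]=\theta_0+\phi Y_0$, the function $1+x^2$ satisfies a geometric drift condition. Part (i) is then Theorem 15.0.1 of Meyn and Tweedie (1993). By (2.2) and $E|\xi_1|^{2s}<1$, we have $E[Y_1^s\mid X_0]\le\lambda Y_0^s+C$. This gives (ii) and $EY_0^s<\infty$.

For (iii) we use the following result of Goldie (1991, Theorem 2.3 and Lemma 9.4). Let $A,R\ge0$ be independent, with $EA^\alpha=1$, $EA^\alpha\log^+A<\infty$ and $\log A$ nonarithmetic. If $R'$ has the law of $R$ and $R'^\alpha-(AR)^\alpha$ is integrable, then

$$x^\alpha P(R>x)\to\frac{E[R'^\alpha-(AR)^\alpha]}{\alpha E[A^\alpha\log A]}.$$

Take $(A,R,R')=(\xi_1^4,X_0^4,X_1^4)$. Integrability follows from (2.2) and $E|X_0|^{4\alpha-1}<\infty$. The constant is positive because $h_0>\theta_1Y_0$ and, by convexity and symmetry, $s\mapsto E|a+se_1|^{4\alpha}$ is strictly increasing on $[0,\infty)$ for every $a$.

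Finally, the probability in (iv) is at most $(tx)^{-1}E[(\mu+\phi^jY_0)\mathbf 1(Y_0>tx)]$, to which (iii) applies. $\square$

From (iii), the truncated moment $E[Y_0^{2s}\mathbf 1(Y_0^2\le x)]$ is $O(x^{s-\alpha})$ for $s>\alpha$, and is equivalent to $c\alpha\log x$ for $s=\alpha$.

A bar denotes an average over $0\le i<n$, and in Sections 2 to 4 unmarked sums have the same range. Define

$$Q_n=\sum y_i^2,\quad D_n=Q_n-n\bar y^2,\quad M_n=\sum y_iu_i,\quad N_n=\sum y_iw_i.$$

Let $\iota=1$ if $\rho$ is estimated and $\iota=0$ if it is known. The first-step error is $\delta=\iota\bar w/\bar Y$, and the squared residuals are $h_i+u_i-2\delta w_i+\delta^2Y_i$. Hence

$$\tilde\theta_{1,n}-\theta_1=\frac{M_n-n\bar y\bar u-2\delta(N_n-n\bar y\bar w)}{D_n}+\delta^2,\tag{2.3}$$

$$\tilde\theta_{0,n}-\theta_0=\bar u-\mu(\tilde\theta_{1,n}-\theta_1)-J_n,\qquad J_n:=\delta\bar w+\bar y(\tilde\theta_{1,n}-\theta_1).\tag{2.4}$$

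The denominators are controlled by $L_n=\max\{(n+\sum Y_i^2)/D_n,\ 1/\bar Y\}\ge1$.

**Lemma 2.2.** *For $n\ge4$ and $x>0$, $P(L_n>x)\le(C/x)^{n/8}$.*

*Proof.* We may assume that $x$ is large. If $(n+\sum Y_i^2)/D_n>x$, then $D_n\le2n(1+\bar Y)^2/x$. So at most $n/8$ indices satisfy $|Y_i-\bar Y|>4x^{-1/2}(1+\bar Y)$. Therefore at least $n/2$ indices satisfy

$$|Y_i-Y_{i-1}|\le16x^{-1/2}(1+Y_{i-1}).$$

Given $\mathcal F_{i-1}$, this confines $\varepsilon_i$ to a set of Lebesgue measure at most $Cx^{-1/4}$. As $f$ is bounded, a union bound over the sets of indices gives probability at most $2^n(Cx^{-1/4})^{n/2}$. If $1/\bar Y>x$, then $Y_i\le2/x$ for at least $n/2$ indices, and the same argument applies. $\square$

Fix $L$ large and put $G_n=\{L_n\le L\}\in\mathcal F_{n-1}$. Then $E[L_n^p\mathbf 1_{G_n^c}]$ is negligible for every $p$. Let $Z=1+\varepsilon_n^2$, which is independent of $\mathcal F_{n-1}$. We have $|u_i|+|w_i|\le C(1+Y_i+Y_{i+1})$ and $Y_n\le CZ(1+Y_{n-1})$. With the Cauchy-Schwarz inequality, these give

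$$\sum(y_i^2+u_i^2+w_i^2)\le CZ^2L_nD_n,\qquad\delta^2\le CZL_n,\qquad|\tilde\theta_{1,n}-\theta_1|+R_n\le CZ^2L_n,\tag{2.5}$$

where $R_n=(|M_n|+|N_n|)/Q_n$. Also, $\bar y$, $\bar u$ and $\bar w$ are bounded in $L^s$ for some $s>1$. So both estimators are integrable for large $n$, and the contribution of $G_n^c$ to their means is negligible.

## 3. The bias for $\alpha<2$

In this range the bias comes from clusters of large observations. Let $(\eta_j)_{j\in\mathbb Z}$ be independent, with density $f(x)$ for $j\ge1$ and density $|\rho+\sqrt{\theta_1}x|^{4\alpha}f(x)$ for $j\le0$. Define

$$\Theta_0=1,\qquad\Theta_j/\Theta_{j-1}=(\rho+\sqrt{\theta_1}\eta_j)^4,\qquad T=\sum_{j\in\mathbb Z}\Theta_j.$$

The sequence $(\Theta_j)$ is the spectral tail process of $(X_i^4)$ in the sense of Basrak and Segers (2009). For $0<s<\alpha$, $E\Theta_j^s$ decreases geometrically in $|j|$, so $ET^s<\infty$. We can thus define

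$$g(t)=\int_1^ts^{\alpha-2}ds,\qquad K=E[(\eta_1^2-1)g(T)].\tag{3.1}$$

**Theorem 3.1.** *Assume $(\mathcal A_1)$-$(\mathcal A_2)$ and $\alpha<2$. Then (1.2) holds with $B_0=\mu B_1$ and*

$$B_1=\theta_1K\times\begin{cases}(1-\alpha)/E[T^{\alpha-1}],&\alpha<1,\\ 1,&\alpha=1,\\ c\,v^{-\alpha}\,\Gamma(1+\alpha)\Gamma(2-\alpha),&1<\alpha<2.\end{cases}$$

*Proof.* Let $a_n=n^{1/\alpha}$, $n\log n$ or $n$ in the three respective cases, so that $r_n=na_n^{-\alpha}$. Put $\ell=\lceil\log^2n\rceil$, so that $\lambda^\ell$ is negligible. Let $Q_n^+=\max(Q_n,n/L)$, which equals $Q_n$ on $G_n$.

*Step 1: reduction to $M_n/Q_n^+$.* Put $\zeta_n=|\bar y|+|\bar u|+|\bar w|$ and $V_n=1\wedge(\zeta_n+R_n)$. On $G_n$, (2.5) and $L_n\le L$ give

$$n\zeta_n^2/D_n\le CZ^2(1\wedge\zeta_n)^2,\qquad|\delta|\le CZ(1\wedge\zeta_n),\qquad R_n\le CZ^2V_n.$$

Since $1/D_n=(1+n\bar y^2/D_n)/Q_n$, it follows from (2.3) that on $G_n$,

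$$|\tilde\theta_{1,n}-\theta_1-M_n/Q_n|\le CZ^6(1\wedge\zeta_n)V_n,\qquad|J_n|\le CZ^6\zeta_nV_n.$$

Recall the inequality of von Bahr and Esseen (1965): $E|\sum d_i|^s\le2\sum E|d_i|^s$ for martingale differences and $1\le s\le2$. With (2.1), it gives $\|\zeta_n\|_s\le Cn^{1/s-1}$ for $1<s\le2$, $s<2\alpha$. If $\alpha\le1$, this already shows that

$$E[Z^6\zeta_nV_n\mathbf 1_{G_n}]=o(r_n).\tag{3.2}$$

If $1<\alpha<2$, the same inequality gives $E[V_n^t\mathbf 1_{G_n}]\le Cn^{1-p}$ for $1<p<\alpha$ and $t\ge p$. Apply Hölder's inequality with $\zeta_n\in L^2$, with $t>2$ close to $2$ and with $p$ close to $\alpha$. The left side of (3.2) is then $O(n^{-\alpha/2+\epsilon})$ for every $\epsilon>0$. As $\alpha/2>\alpha-1$, (3.2) holds again.

Since $E\bar u=0$, it remains to prove that $r_n^{-1}E[M_n/Q_n^+]\to-B_1$.

*Step 2: the size of $Q_n$.* We show that $Q_n/a_n$ is tight, that it tends in probability to $v$ if $\alpha>1$ and to $c$ if $\alpha=1$, and that

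$$\sup_nE(a_n/Q_n^+)^p<\infty\quad\text{for all }p>0.\tag{3.3}$$

For $\alpha>1$ this is clear by ergodicity.

For $\alpha=1$, truncate the $y_i^2$ at $t=n\sqrt{\log n}$. This changes $Q_n$ with probability $o(1)$. The truncated sum has mean $(c+o(1))a_n$. The covariance of its terms at lag $j$ is at most $C\min(t,t^2\lambda^j)$, so its variance is $O(nt\log n)=o(a_n^2)$.

For $\alpha<1$, tightness follows from $P(Q_n>xa_n)\le nE[y_0^2\wedge xa_n]/(xa_n)\le Cx^{-\alpha}$. The number of $i<n$ with $Y_i^2>a_n$ has mean tending to $c$. Its second moment is bounded, by Lemma 2.1(iv) for lags up to $\ell$ and by mixing for larger lags. So it is nonzero with probability bounded away from $0$.

For $\alpha\le1$ there is therefore $b>0$ such that $P(Q_n>ba_n)\ge b$ for large $n$. For $1\le m\le\sqrt n$, choose $m$ blocks of length $k=\lfloor n/2m\rfloor$, separated by gaps of the same length. Since $a_k\ge a_n/(Cm^2)$,

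$$P(a_n/Q_n^+>Cm^2)\le(1-b)^m+Cm\lambda^k.$$

The right side is exponentially small in $m$, uniformly in $n$. As $a_n/Q_n^+\le Ln$, (3.3) follows.

Every subsequence has a further subsequence along which $Q_n/a_n$ converges in law to some $S$. We work along such a subsequence. By (3.3), $S$ has all negative moments.

*Step 3: small observations.* Choose $r,s$ with $(\alpha-1)_+<r<s<1\wedge\alpha$. We prove that for $0<\epsilon<1$,

$$\limsup_n\ a_n^\alpha\max_{0\le i<n}\Big|E\Big[\frac{y_iu_i}{Q_n^+}\mathbf 1(Y_i^2\le\epsilon a_n)\Big]\Big|\le C\epsilon^{1+r-\alpha}.\tag{3.4}$$

Let $\Delta$ be the sum of the $y_j^2$ over $i<j\le i+\ell$, $j<n$, and let $Q'=\max(Q_n-\Delta,n/L)$. By Lemma 2.1(i), $E[1/Q'\mid\mathcal F_{i+1}]$ is within $C(1+Y_{i+1})\lambda^\ell$ of an $\mathcal F_i$-measurable variable. Since $E[u_i\mid\mathcal F_i]=0$, the expectation in (3.4) becomes negligible when $Q_n^+$ is replaced by $Q'$.

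To bound the effect of this replacement, let $I$ consist of the first or the last $\lfloor n/4\rfloor$ indices, whichever are farther from $i$. Put $Q_I=\max(\sum_{j\in I}y_j^2,n/L)$. For large $n$, $Q_I\le Q'$, and so

$$0\le\frac1{Q'}-\frac1{Q_n^+}\le\frac1{Q'}\Big(1\wedge\frac\Delta{Q'}\Big)\le\frac{\Delta^r}{Q_I^{1+r}}.$$

Let $\mathcal H=\sigma(X_i,X_{i+1})$. Below, $\omega$ denotes uniformly bounded nonnegative variables with negligible mean. By (3.3) and absolute regularity,

$$E[Q_I^{-p}\mid\mathcal H]\le Ca_n^{-p}+\omega.\tag{3.5}$$

By Lemma 2.1(ii), $E[\Delta^s\mid\mathcal H]\le C(\ell+Y_{i+1}^{2s})$. Hölder's inequality then gives

$$E[\Delta^rQ_I^{-1-r}\mid\mathcal H]\le C(\ell+Y_{i+1}^{2r})(a_n^{-1-r}+\omega).$$

Now use $Y_{i+1}\le C(1+Y_i)(1+\varepsilon_{i+1}^2)$. Up to a negligible term, the expectation in (3.4) is bounded by

$$Ca_n^{-1-r}E\big[(1+Y_0^2)(\ell+Y_0^{2r})\mathbf 1(Y_0^2\le\epsilon a_n)\big]\le\big(C\epsilon^{1+r-\alpha}+o(1)\big)a_n^{-\alpha}.$$

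This proves (3.4).

*Step 4: large observations.* Fix $k\ge1$ and put $\Lambda_j=\prod_{-k<l\le j}\xi_l^4$. By (2.2), the differences $|X_j|-|X_{-k}|\Lambda_j^{1/4}$, $|j|\le k$, are bounded by a variable with all moments. This variable exceeds $x^{1/8}$ with probability $o(x^{-\alpha})$. For a bounded function $\Phi$ of $(e_l)_{-k<l\le k}$ and $z>0$, Lemma 2.1(iii) and dominated convergence give

$$x^\alpha E[\Phi\,\mathbf 1(Y_{-k}^2\Lambda_0>zx)]\to cz^{-\alpha}E[\Phi\Lambda_0^\alpha].$$

Consequently, given $Y_0^2>x$, the vector $((Y_j^2/x)_{|j|\le k},\varepsilon_1^2)$ converges in law to $((\mathcal P\Theta_j)_{|j|\le k},\eta_1^2)$. Here $\mathcal P$ is independent of $(\eta_j)$, and $P(\mathcal P>z)=z^{-\alpha}$ for $z\ge1$.

Now let $i=i_n$ satisfy $\ell\le i<n-\ell$, and condition on $Y_i^2>\epsilon a_n$. Split $Q_n$ into the terms $y_{i+j}^2$ with $|j|\le k$, with $k<|j|\le\ell$, and with $|j|>\ell$. The first part has just been described.

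For the second part, Lemma 2.1(iv) shows that $Y_{i+j}^2\le\epsilon a_n/j^2$ for all $k<|j|\le\ell$, except with conditional probability at most

$$C\sum_{k<j\le\ell}j^{1+2\alpha}\big((\epsilon a_n)^{-1/2}+\phi^j\big).$$

So this part, divided by $a_n$, tends to $0$ in conditional probability as $n\to\infty$ and then $k\to\infty$.

Without conditioning, the third part differs from $Q_n$ by $o_P(a_n)$. By absolute regularity, its joint law with $(X_{i+j})_{|j|\le k}$ is at negligible distance from a product law. The conditioning event has probability of order $a_n^{-\alpha}$, so the conditioning does not affect the limit of this part.

Altogether, conditionally on $Y_i^2>\epsilon a_n$,

$$(Y_i^2/a_n,\ \varepsilon_{i+1}^2,\ Q_n^+/a_n)\xrightarrow{\mathcal D}(\epsilon\mathcal P,\ \eta_1^2,\ S+\epsilon\mathcal PT),$$

with $S$, $\mathcal P$ and $(\eta_j)$ independent. We have $|y_iu_i|/Q_n^+\le C(1+\varepsilon_{i+1}^2)$, and $\varepsilon_{i+1}$ is independent of the conditioning event. Hence the means converge too. Since the sequence $i_n$ was arbitrary, uniformly in $\ell\le i<n-\ell$,

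$$a_n^\alpha E\Big[\frac{y_iu_i}{Q_n^+}\mathbf 1(Y_i^2>\epsilon a_n)\Big]\to c\alpha\theta_1\int_\epsilon^\infty z^{-\alpha}E\Big[\frac{\eta_1^2-1}{S+zT}\Big]dz.\tag{3.6}$$

For the other $2\ell$ indices, the left side is bounded for fixed $\epsilon$.

*Step 5: summation.* In (3.6) we may subtract $(\eta_1^2-1)/(S+z)$, which has mean zero. Moreover,

$$\int_0^\infty z^{-\alpha}\Big(\frac1{S+z}-\frac1{S+zT}\Big)dz=\int_1^T\!\!\int_0^\infty\frac{z^{1-\alpha}}{(S+zt)^2}\,dz\,dt=\Gamma(\alpha)\Gamma(2-\alpha)S^{-\alpha}g(T).$$

Sum (3.4) and (3.6) over $i$ and let $\epsilon\to0$. By dominated convergence,

$$r_n^{-1}E[M_n/Q_n^+]\to-c\,\theta_1\Gamma(1+\alpha)\Gamma(2-\alpha)E[S^{-\alpha}]K.\tag{3.7}$$

As $S=v$ for $\alpha>1$ and $S=c$ for $\alpha=1$, these two cases are settled.

For $\alpha<1$, repeat Step 4 with $y_i^2$ in place of $y_iu_i$. By (3.5) with $p=1$, the small observations contribute $O(\epsilon^{1-\alpha})$ in total. Since $E[Q_n/Q_n^+]\to1$, we obtain

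$$1=c\alpha\int_0^\infty z^{-\alpha}E\frac1{S+zT}\,dz=c\,\Gamma(1+\alpha)\Gamma(1-\alpha)E[S^{-\alpha}]E[T^{\alpha-1}].$$

This eliminates $S$ from (3.7) and gives the stated limit, whatever the subsequence. $\square$

**Remark 3.1.** *For $1\le\alpha<2$, the half-sample jackknife does not improve the order of the bias. It only multiplies the leading term by $2-2^{\alpha-1}$.*

## 4. The bias for $\alpha\ge2$

Put $\nu=Eh_0=(1-\rho^2)\mu$ and

$$\phi_2=E\xi_0^4=\phi^2+k_2\theta_1^2+4\rho^2\theta_1<1,$$

$$\gamma_1=2k_2\theta_1\nu+4\rho^2(\nu+\theta_1\mu),\qquad\gamma_0=k_2\nu^2+4\rho^2\mu\nu.$$

By (2.1), $E[y_1^2\mid\mathcal F_0]=\phi_2y_0^2+\gamma_1y_0+\gamma_0$, so that $\gamma_0=(1-\phi_2)v$. Write $Y,y,h$ for $Y_0,y_0,h_0$, and define two polynomials in $Y$:

$$\Pi_1=\frac{yh^2}{(1-\phi_2)v^2}\Big(2k_2\phi y+k_3h+4k_2\rho^2Y+\frac{k_2\gamma_1}{1-\phi}\Big)+\frac{k_2h^2}{(1-\phi)v}+\iota\Big(\frac{2y}{\mu v}-\frac1{\mu^2}\Big)Yh,$$

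$$\Pi_0=\mu\Pi_1-\frac{k_2yh^2}{(1-\phi)v}-\iota\frac{Yh}\mu.$$

**Theorem 4.1.** *Assume $(\mathcal A_1)$-$(\mathcal A_2)$. Then (1.2) holds*

(i) *for $\alpha>2$, with $B_1=E\Pi_1$ and $B_0=E\Pi_0$;*

(ii) *for $\alpha=2$, with $B_1=2c\theta_1K/v^2$ and $B_0=\mu B_1$, where $K$ is given by (3.1).*

*Proof.* Let $\psi(t)=(t^2+\gamma_1t/(1-\phi))/(1-\phi_2)$. Then

$$z_i:=\psi(y_{i+1})-E[\psi(y_{i+1})\mid\mathcal F_i]=\psi(y_{i+1})-\psi(y_i)+y_i^2-v.$$

Consider the vectors

$$x=(\bar u,\ \bar w,\ M_n/n,\ N_n/n,\ \bar y,\ Q_n/n-v),\qquad d_i=\Big(u_i,\ w_i,\ y_iu_i,\ y_iw_i,\ \frac{u_i+2\rho w_i}{1-\phi},\ z_i\Big).$$

The $d_i$'s are martingale differences, and $|d_i|\le C(1+Y_i^2)(1+\varepsilon_{i+1}^4)$. Put

$$m=\frac1n\sum d_i\mathbf 1(Y_i^2\le n),\qquad G_n'=G_n\cap\Big\{\max_{0\le i<n}Y_i^2\le n\Big\}.$$

The complement of $G_n'$ has probability $O(n^{1-\alpha})=o(r_n)$. On $G_n'$, telescoping gives $x=m+b$. The first four coordinates of $b$ vanish, and $|b|\le C(1+Y_0^2+Y_n^2)/n$. Thus

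$$E[(|b|^2+|b|^4)\mathbf 1_{G_n'}]=O(n^{-2}\log n).\tag{4.1}$$

Let $\omega_i=(1+Y_i^4)\mathbf 1(Y_i^2\le n)$. Then $E|m|^2\le CE\omega_0/n=O(r_n)$. Rosenthal's inequality (Hall and Heyde (1980), Theorem 2.12) bounds the fourth moment of a martingale by a constant times the second moment of its conditional variance plus the sum of the fourth moments of its increments. Using $\omega_j\le\sqrt n(1+Y_j^3)$ and Lemma 2.1(ii) with $s=3$, we get

$$n^4E|m|^4\le CE\Big(\sum\omega_i\Big)^2\le Cn^{5/2}E\omega_0+Cn^{3/2}E[\omega_0Y_0^3].$$

Here $E[\omega_0Y_0^3]=O(n^{7/2-\alpha}+\log n)$, so $E|m|^4=o(r_n)$. By the Cauchy-Schwarz inequality,

$$E\big[|m|^3+|m|^4+(|m|+|m|^2)(1-\mathbf 1_{G_n'})\big]=o(r_n).\tag{4.2}$$

Next, (2.5), the independence of $Z$ and $G_n'$, and $\|\bar y\|_2+\|\bar w\|_2=O(n^{-1/2})$ show that the complement of $G_n'$ contributes $o(r_n)$ to the means of $\tilde\theta_{1,n}-\theta_1$ and $J_n$.

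On $G_n$, the denominators $\bar Y=\mu+x_5$ and $D_n/n=v+x_6-x_5^2$ are at least $1/L$. By Taylor's formula for small $|x|$, and directly from (2.3) otherwise,

$$\tilde\theta_{1,n}-\theta_1=\frac{x_3}v-\frac{x_3x_6}{v^2}-\frac{x_1x_5}v-\iota\Big(\frac{2x_2x_4}{\mu v}-\frac{x_2^2}{\mu^2}\Big)+O(|x|^3),$$

$$J_n=\iota\frac{x_2^2}\mu+\frac{x_3x_5}v+O(|x|^3+|x|^4),$$

with deterministic constants in the remainders. Take expectations on $G_n'$. By (4.1) and (4.2), we may drop the remainders, replace $x$ by $m$ and remove the restriction to $G_n'$, at a cost $o(r_n)$.

Now $Em=0$ and $E[mm']=n^{-1}E[d_0d_0'\mathbf 1(Y^2\le n)]$. Given $\mathcal F_0$, the means of $u_0^2$, $u_0w_0$ and $w_0^2$ are $k_2h^2$, $0$ and $Yh$. By (2.1) and symmetry,

$$E[u_0z_0\mid\mathcal F_0]=\frac{h^2}{1-\phi_2}\Big(2k_2\phi y+k_3h+4k_2\rho^2Y+\frac{k_2\gamma_1}{1-\phi}\Big).$$

It follows that

$$E\tilde\theta_{1,n}-\theta_1=-\frac1nE[\Pi_1\mathbf 1(Y^2\le n)]+o(r_n),\qquad E\tilde\theta_{0,n}-\theta_0=\frac1nE[\Pi_0\mathbf 1(Y^2\le n)]+o(r_n).$$

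This proves (i). If $\alpha=2$, only the terms in $Y^4$ matter, and $E[Y^4\mathbf 1(Y^2\le n)]\sim2c\log n$. Here $g(T)=T-1$, so

$$K=\frac{E[(e_0^2-1)\xi_0^4]}{1-\phi_2}=\frac{\theta_1(2k_2\phi+k_3\theta_1+4k_2\rho^2)}{1-\phi_2}.$$

The coefficient of $Y^4$ is therefore $\theta_1K/v^2$ in $\Pi_1$, and $\mu$ times this in $\Pi_0$. This proves (ii). $\square$

## 5. Sign of the bias

Put $\beta=\alpha-1$, $U=\sum_{j\le0}\Theta_j$ and $W=\sum_{j\ge1}\Theta_j/\Theta_1$. Then $U$, $W$ and $\eta_1$ are independent, and

$$T=U+(\rho+\sqrt{\theta_1}\eta_1)^4W.$$

When $\rho\ne0$, $T$ is not monotone in $\eta_1^2$, and the sign of $K$ depends on the laws of $U$ and $W$. These laws are not explicit. We use instead the time-change formula of Basrak and Segers (2009), summed over the lags as in Planinić and Soulier (2018) and Buriticá, Mikosch and Wintenberger (2023).

Let $p_j=\Theta_j/T$. By construction, under the weight $\Theta_j^\alpha$ the sequence $(\Theta_{i+j}/\Theta_j)_i$ has the law of $(\Theta_i)_i$. So for measurable $\Phi\ge0$, $E[T^\alpha p_{-j}\Phi(p)]=E[T^\beta\Phi(p_{\cdot+j})]$. Summing over $j$ gives

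$$E[T^\alpha\Phi(p)]=E\Big[T^\beta\sum_j\Phi(p_{\cdot+j})\Big].\tag{5.1}$$

This reduces the problem to the following deterministic inequality.

**Lemma 5.1.** *Let $(p_j)_{j\in\mathbb Z}$ be positive with sum $1$, and put $s_j=\sum_{i\le j}p_i$ and $t_j=\sum_{i\ge j}p_i$. For $0\le\beta\le1$, let*

$$\kappa(x)=x^3\sum_jp_jt_j(s_j+x^4t_j)^{\beta-1}.$$

*Then $\kappa(x_1)<\kappa(x_2)$ whenever $0<x_1<x_2$ and $x_1x_2\le1$.*

*Proof.* It suffices to show that $\kappa'>0$ on $(0,1]$ and that $\kappa(x)>\kappa(1/x)$ for $x>1$.

The intervals $I_j=(t_{j+1},t_j]$ partition $(0,1)$ and have lengths $p_j$. The mean of $2q-1$ over $q\in I_j$ is $t_j-s_j$, and $s_j+t_j=1+p_j$. Put $d_j=(t_j-s_j)/(s_j+t_j)$. If $\chi\ge0$ is convex on $[-1,1]$ with $\chi(0)=0$, then $(s_j+t_j)^\beta\chi(d_j)\le\chi(t_j-s_j)$. By Jensen's inequality on each $I_j$,

$$\sum_jp_j(s_j+t_j)^\beta\big(1-\chi(d_j)\big)\ge1-\frac12\int_{-1}^1\chi.\tag{5.2}$$

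Let $x\le1$ and $a=x^4$. We have $\kappa'(x)=x^2\sum_jp_j\Psi_j$ where, omitting the index $j$,

$$\Psi=t(s+at)^{\beta-2}\big(3s-(1-4\beta)at\big).$$

This is positive if $\beta\ge1/4$, so assume $\beta<1/4$. The positive part of $\Psi$ satisfies

$$\Psi_+\ge t(s+t)^{\beta-2}(3s-t)=\tfrac12(s+t)^\beta(1-d-2d^2).$$

Apply (5.2) with $\chi(d)=(d+2d^2)_+$, for which $\frac12\int\chi=11/16$. This gives $\sum_jp_j(\Psi_j)_+\ge5/32$.

Where $\Psi<0$, we have $3s<at\le1$, hence $s+at\le4/3$. Since $(4/3)^\beta(1-4\beta)\le1$, the negative part satisfies

$$\Psi_-\le\frac{(a-3s/t)_+}{(a+s/t)^2}.$$

This bound is nonincreasing in $s/t$, and $s_j/t_j\ge s_j\ge1-q$ for $q\in I_j$. Therefore

$$\sum_jp_j(\Psi_j)_-\le\int_0^{a/3}\frac{a-3q}{(a+q)^2}\,dq=1-3\log\frac43<0.14<\frac5{32}.$$

So $\kappa'(x)>0$.

Now let $x>1$ and $\tau=(x^2+x^{-2})/2>1$. As $s+x^{-4}t\le s+t\le s+x^4t$,

$$\kappa(x)-\kappa(1/x)\ge\sum_jp_j(s_j+t_j)^\beta\Big[\frac{x^3t_j}{s_j+x^4t_j}-\frac{x^{-3}t_j}{s_j+x^{-4}t_j}\Big].$$

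With $d=d_j$, the bracket equals

$$\frac{x-x^{-1}}{2\tau}\Big(1-\frac{d^2+\tau d(1+d)}{d^2+\tau^2(1-d^2)}\Big).$$

The last fraction is at most

$$\chi(d)=d^2+\frac{\tau d_+(1+d_+)}{\tau^2-(\tau^2-1)d_+^2}.$$

This function is convex, because its second term is a power series in $d_+$ with nonnegative coefficients. From $d^2+\tau^2(1-d^2)\ge2\tau d\sqrt{1-d^2}$, we get

$$\frac12\int_{-1}^1\chi\le\frac13+\frac14\int_0^1\frac{1+q}{\sqrt{1-q^2}}\,dq=\frac7{12}+\frac\pi8<1.$$

By (5.2), $\kappa(x)>\kappa(1/x)$. $\square$

**Theorem 5.1.** *Assume $(\mathcal A_1)$-$(\mathcal A_2)$. If $\alpha\ge1$ or $\rho=0$, then $B_0>0$ and $B_1>0$.*

*Proof.* Suppose first that $\alpha\le2$. We must show that $K>0$. By symmetry we may take $\rho\ge0$. The function $H(x)=Eg(U+x^4W)$ is even, continuous and strictly increasing on $[0,\infty)$, and

$$K=\tfrac12\operatorname{Cov}\Big(\eta_1^2,\ H(\rho+\sqrt{\theta_1}|\eta_1|)+H(\rho-\sqrt{\theta_1}|\eta_1|)\Big).$$

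It suffices to show that $z\mapsto H(\rho+z)+H(\rho-z)$ is strictly increasing on $[0,\infty)$. This is clear on $[\rho,\infty)$, which settles the case $\rho=0$.

Let $1\le\alpha\le2$. The pair $(U,W)$ has the law of $(Ts_0,Tt_0)$. So for $x>0$, (5.1) gives

$$H'(x)=4x^3E[W(U+x^4W)^{\beta-1}]=4E\big[T^\alpha p_0x^3t_0(s_0+x^4t_0)^{\beta-1}\big]=4E[T^\beta\kappa(x)].$$

For $0<z<\rho$ we have $(\rho-z)(\rho+z)<1$. Lemma 5.1 then yields $H'(\rho+z)>H'(\rho-z)$, as required.

Suppose now that $\alpha>2$. The coefficient of $\iota$ in $E\Pi_0$ is

$$\frac{2E[yYh]}v-\frac{2E[Yh]}\mu=\frac{2\theta_1}{\mu v}\big(EY\,EY^3-(EY^2)^2\big)\ge0.$$

Put $A=E[yh^2]$. The rest of $E\Pi_0$ is $k_2\mu\mathcal R/((1-\phi_2)v^2)$, where

$$\mathcal R=2\phi E[y^2h^2]+\frac{k_3}{k_2}E[yh^3]+4\rho^2E[yYh^2]+\frac{(\gamma_1-\gamma_0/\mu)A+\gamma_0Eh^2}{1-\phi}.$$

Since $h=\nu+\theta_1y>0$ and $Ey=0$,

$$A=\theta_1E[y^2(h+\nu)]\ge\theta_1\nu v,\qquad E[yh^3]=\theta_1E[y^2(h^2+h\nu+\nu^2)]\ge\nu A,\qquad E[yYh^2]\ge\mu A.$$

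From $E\varepsilon_0^6\ge(E\varepsilon_0^4)^2$ we get $k_3/k_2\ge k_2-1$. Thus the second term of $\mathcal R$ is at least $k_2\nu A-E[yh^3]$. Moreover,

$$2\phi E[y^2h^2]-E[yh^3]\ge\theta_1E[y^2(h^2-h\nu-\nu^2)]\ge-\tfrac54\theta_1\nu^2v.$$

The terms in $A$ are collected by means of the identity

$$(1-\phi)(k_2\nu+4\rho^2\mu)+\gamma_1-\gamma_0/\mu=(k_2\theta_1+4\rho^2)\nu=(\phi_2-\phi^2)\nu/\theta_1.$$

Using also $\gamma_0Eh^2\ge(1-\phi_2)\nu^2v$, we obtain

$$\mathcal R\ge\nu^2v\Big(-\frac54\theta_1+\frac{(\phi_2-\phi^2)+(1-\phi_2)}{1-\phi}\Big)=\nu^2v\Big(1+\phi-\frac54\theta_1\Big)>0.$$

Hence $B_0>0$. Since $A>0$, the definition of $\Pi_0$ gives $\mu B_1>B_0$. $\square$

**Corollary 5.1.** *Assume $(\mathcal A_1)$-$(\mathcal A_2)$, and that $EX_0^4<\infty$ or $\rho=0$. Then $E\tilde\theta_{1,n}<\theta_1$ and $E\tilde\theta_{0,n}>\theta_0$ for all large $n$. Both biases have exact order $r_n$, and they are $O(1/n)$ if and only if $EX_0^8<\infty$.*

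The hypothesis of Theorem 5.1 cannot be dropped. Fix $f$ and $\alpha\in(1/2,1)$. The quantity $E|\xi_0|^{4\alpha}$ is continuous and strictly increasing in $\rho\ge0$. So for small $\theta_1$ there is a unique $\rho\in(0,1)$ for which it equals $1$. This $\rho$ tends to $1$ as $\theta_1\to0$, and $(\mathcal A_2)$ holds because $4\alpha>2$.

**Theorem 5.2.** *For this family of models, as $\theta_1\to0$,*

$$\lim_{n\to\infty}E\tilde\theta_{1,n}=\theta_1+\frac{k_2}3(1-\alpha)(7-8\alpha)\,\theta_1^2+o(\theta_1^2).$$

*In particular, for small $\theta_1$, the constants $B_0$ and $B_1$ are negative if $\alpha<7/8$ and positive if $\alpha>7/8$.*

*Proof.* Here $-1/2<\beta<0$. Put $F(x)=E(U+x^4W)^\beta\in(0,1]$ and $\xi=\rho+\sqrt{\theta_1}\eta_1$. By Theorem 3.1,

$$-B_1=\theta_1\frac{E[(\eta_1^2-1)F(\xi)]}{ET^\beta}.\tag{5.3}$$

Let $q=E|\xi|^{2\alpha}$, so that $E\Theta_j^{\alpha/2}=q^{|j|}$ for all $j$. By Fatou's lemma, $1-q^2=\operatorname{Var}(|\xi|^{2\alpha})\ge\theta_1/C$ for small $\theta_1$. Hence $E(U+W)^{\alpha/2}\le C/\theta_1$, and Jensen's inequality gives $F(1)\ge\theta_1^2/C$.

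For fixed $j\ge1$, the event $|\eta_j|>\theta_1^{-1/4}$ has probability smaller than any power of $\theta_1$. In view of the lower bound on $F(1)$, it can be ignored below. Outside this event, $\Theta_j/\Theta_{j-1}\to1$ uniformly. It follows that $ET^\beta\sim F(1)$. It also follows that $p_0=1/T\to0$ in probability under the law $\hat P$ with density $T^\beta/ET^\beta$.

Apply (5.1) with $\Phi=t_0^k-t_1^k$. The sum on the right telescopes to $1$, so $\hat E[(t_0^k-t_1^k)/p_0]=1$. Since $t_0=t_1+p_0$, the choices $k=2$ and $k=3$ give

$$\hat Et_1\to\tfrac12,\qquad\hat Et_1^2\to\tfrac13.$$

With $R_x=x^4W/(U+x^4W)$,

$$F''(x)=\beta x^{-2}E\big[(U+x^4W)^\beta\big(12R_x-16(1-\beta)R_x^2\big)\big].$$

At $x=\xi$, the variables $U+x^4W$ and $R_x$ equal $T$ and $t_1$. They change by factors tending uniformly to $1$ as $x$ ranges over $|x-\rho|\le\theta_1^{1/4}$. Therefore, uniformly on this interval,

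$$\frac{F''(x)}{ET^\beta}\to\beta\Big(6-\frac{16}3(1-\beta)\Big)=\frac23(1-\alpha)(7-8\alpha).$$

Finally, expand $F(\xi)$ to second order around $\rho$ in (5.3). The constant and linear terms have mean zero, and $E[(\eta_1^2-1)\eta_1^2]=k_2$. The expansion follows, and so does the last assertion, since $B_0=\mu B_1$. $\square$

**Remark 5.1.** *For $\rho\ne0$ and $\alpha<1$, Theorem 3.1 expresses the limiting bias through $K$, but we have determined the sign of $K$ only in the regime of Theorem 5.2. Our results on the sign are asymptotic, and nothing is claimed for a fixed small $n$.*

## 6. Some examples

The five regimes are delimited by polynomial equations, since $\alpha=1$ means $E\xi_0^4=1$ and $\alpha=2$ means $E\xi_0^8=1$. For Gaussian noise these equations are

$$\rho^4+6\rho^2\theta_1+3\theta_1^2=1,\qquad\rho^8+28\rho^6\theta_1+210\rho^4\theta_1^2+420\rho^2\theta_1^3+105\theta_1^4=1.$$

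For the pure Gaussian ARCH(1) model, the bias of $\tilde\theta_{1,n}$ is thus eventually negative for every $\theta_1\in(0,1)$. It has order $1/n$ only if $\theta_1<105^{-1/4}\approx0.312$. It is of larger order than $n^{-1/2}$ if $\theta_1>15^{-1/3}\approx0.405$. It does not vanish if $\theta_1>3^{-1/2}\approx0.577$.

For Laplace noise, the first and last of these thresholds become $2520^{-1/4}\approx0.141$ and $6^{-1/2}\approx0.408$.

## 7. Comparison with a simulation study

We ran no new simulations, and use the Monte Carlo means in Tables 2 and 4 of Ngatchou-Wandji (2008). All ten designs there have $E\xi_0^4<1$. Corollary 5.1 therefore predicts, for large $n$, the signs reported in that paper.

For the pure Gaussian ARCH(1) designs ($\iota=0$), Theorem 4.1 gives $B_1\approx1.96$ at $\theta_1=0.05$ and $B_1\approx3.51$ at $\theta_1=0.10$.

TABLE 1
*Published values of $\theta_1-E\tilde\theta_{1,n}$ (1,000 replications), with $B_1/n$ in parentheses*

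| $\theta_1$ | $n=100$ | $n=200$ | $n=400$ |
|---|---|---|---|
| 0.05 | 0.019 (0.020) | 0.014 (0.010) | 0.006 (0.005) |
| 0.10 | 0.025 (0.035) | 0.011 (0.018) | 0.005 (0.009) |
| 0.40 | 0.129 | 0.094 | 0.071 |

The approximation is good at $\theta_1=0.05$ and overstates the bias at $\theta_1=0.10$. It must deteriorate further as $\theta_1$ approaches $0.312$, where $B_1$ diverges. The design $\theta_1=0.40$ lies beyond this threshold, with $\alpha\approx1.52$. There, doubling $n$ should eventually multiply the bias by $2^{1-\alpha}\approx0.70$ rather than by $0.5$. The published ratios are $0.73$ and $0.76$.
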